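# Mismatched estimation of non-symmetric matrices of sublinear rank in structured noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low-rank rectangular matrix is observed in noise with a general spectrum. It is estimated by the posterior mean of a model with the wrong noise law, signal-to-noise ratios and rank. We prove a finite-size shrinkage formula for this estimator, valid for every data matrix, with an error governed by a spectral gap. Under spacing conditions, we deduce the exact asymptotic mean-square error for true and assumed ranks up to $o(n)$. At rank one, a formula for this error was conjectured by Fu, Liu, Barbier, Mondelli, Liang and Hou. Away from the spectral threshold, we determine exactly when it is true. It always holds outside the phase in which the statistician fits pure noise. In that phase it holds if and only if the top singular values of the noise satisfy an explicit condition, which rotational invariance does not imply.

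## I. Introduction and set-up

Spiked matrices are the basic model for principal component analysis. For rectangular noise with a general spectrum, the outlying singular values and vectors are understood at fixed rank [2] and at sublinear rank [3]. Bayes-optimal limits with known noise statistics are studied in [4].

Less is known when the statistician's model is wrong. Rank-one mismatch is analyzed in [5] for Gaussian noise, in [6] for symmetric rotationally invariant noise, and in [7] for independent entries. Niu et al. [8] allow a wrong rank, for symmetric Gaussian noise and fixed ranks. For non-symmetric structured noise, Fu et al. [1] proved a state evolution for a message passing algorithm, which we do not revisit. Their formulas for the rank-one log-partition function and mean-square error (MSE) were left as Conjectures 1 and 2.

The approach of [1], [5], [6], [8] is to differentiate the limit of a spherical integral; see [9]–[11] for such limits. We estimate the gradient of the integral at finite size instead. This gives *(i)* a shrinkage formula for the mismatched Bayes estimator on arbitrary data, *(ii)* its MSE for mismatched sublinear ranks, and *(iii)* a proof of Conjecture 1 of [1], together with a necessary and sufficient condition for Conjecture 2 and a counterexample to its general form.

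Let $n\le m$, $\alpha=n/m$ and $\kappa=\sqrt{nm}$. The data are
$$Y=X+Z\in\mathbb R^{n\times m},\qquad X=\sum_{a\le r}s_a\,u^*_av_a^{*\mathsf T},\qquad s_a=\sqrt{\lambda^*_a}.\tag{1}$$
Here $U^*=(u^*_a)$ and $V^*=(v^*_a)$ are independent uniform orthonormal frames, and $\lambda^*_1\ge\dots\ge\lambda^*_r>0$ are the signal-to-noise ratios (SNRs). The singular values of $Z$ are $\gamma_1\ge\dots\ge\gamma_n$. Those of $Y$ are $\sigma_1\ge\dots\ge\sigma_n$, with unit singular vectors $\hat u_i,\hat v_i$.

In asymptotic statements, $n/m$ has a limit in $(0,1]$, also written $\alpha$. The empirical law of the $\gamma_i$ tends to a compactly supported $\mu$, and $\gamma_1\to\bar\gamma:=\max\operatorname{supp}\mu>0$. We take $Z$ deterministic. All our statements hold along subsequences. Hence, by conditioning, they apply to random noise independent of $X$ that satisfies the hypotheses in probability (almost surely, for almost sure conclusions). This includes the noise of [1]. The letters $c,C$ denote positive constants that may change from line to line.

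## II. Mismatched Bayes estimator

The statistician uses model (1) with i.i.d. $\mathcal N(0,1/m)$ noise, rank $k$, and SNRs $\lambda_1\ge\dots\ge\lambda_k>0$. We pad both lists of SNRs with zeros. Put $\theta_a=\sqrt{\lambda_a/\alpha}$ and $S=\sum_{a\le k}\theta_au_av_a^{\mathsf T}$, with independent uniform frames. The partition function and the posterior mean of the signal are
$$I=\mathbb E_S\,e^{\kappa\langle S,Y\rangle},\qquad \hat X=\sqrt\alpha\;I^{-1}\,\mathbb E_S\big[S\,e^{\kappa\langle S,Y\rangle}\big].$$

The function $\ln I$ depends on $Y$ only through $\sigma\in\mathbb R^n$. It is convex and invariant under signed permutations. By sign symmetry $\hat X$ is diagonal in the singular bases of $Y$, so
$$\hat X=\sqrt\alpha\sum_{i\le n}d_i\,\hat u_i\hat v_i^{\mathsf T},\qquad d_i=\kappa^{-1}\partial_{\sigma_i}\ln I.$$
Convexity, symmetry and the operator and nuclear norms of $S$ give
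$$\theta_1\ge d_1\ge\dots\ge d_n\ge0,\qquad \sum_id_i\le k\theta_1.\tag{2}$$

**Definitions.** Set
$$b(x)=\frac{1-\alpha}{2\sqrt\alpha\,x},\qquad \psi(\theta,x)=\sqrt{\theta^2+b(x)^2}-b(x),\qquad p(x)=\sqrt\alpha\int\frac{x\,\mu(dt)}{x^2-t^2},$$
the last for $x\ge\bar\gamma$. Then $D=p\,(p+2b)$ is the D-transform of [2]. The quantities
$$\bar h=D(\bar\gamma),\qquad G=\int\frac{\mu(dt)}{\bar\gamma-t}$$
are both finite or both infinite. Let $\nu(s)=D^{-1}(s^{-2})$ if $s^2>1/\bar h$, and $\nu(s)=\bar\gamma$ otherwise. Our shrinkage function is
$$\eta(\theta,x)=\big(\psi(\theta,x)-p(x)\big)_+ .$$
It is continuous, and it is positive exactly when $\theta^2>D(x)$, because $\psi(\psi+2b)=\theta^2$. With $\theta=\sqrt{\lambda/\alpha}$ and $s=\sqrt{\lambda_*}$, define
$$q(\lambda,\lambda_*)=\eta(\theta,\nu(s))/\theta,\qquad M=q\,\nu'(s),\qquad Q=q^2.\tag{3}$$
By convention $q=0$ if $\lambda=0$, and $M=0$ if $\lambda_*=0$. Appendix D checks that $M,Q$ are the functions of [1, Conjecture 2].

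### A. Shrinkage at finite size

**Theorem 1 (Shrinkage formula).** *Let $Y$ be any $n\times m$ matrix. Let $1\le j<\ell\le n-k$ satisfy $g:=\sigma_j-\sigma_\ell>0$. For $a\le j$, put*
$$p_\ell(x)=\frac1\kappa\sum_{i\ge\ell}\frac{x}{x^2-\sigma_i^2},\qquad \hat\eta_a=\big(\psi(\theta_a,\sigma_a)-p_\ell(\sigma_a)\big)_+ .$$
*Then, with $L=\ln\big(m(2+\theta_1\sigma_1)\big)$ and an absolute constant $C$,*
$$\sum_{i\le j}d_i-\mathcal E\ \le\ \sum_{a\le j}\hat\eta_a\ \le\ \sum_{i<\ell}d_i+\mathcal E,\qquad \mathcal E=Ck\sqrt{\frac{\theta_1(\ell+k+L)}{\kappa g}}.\tag{4}$$

For $\ell=j+1$, this is a two-sided estimate of $d_1+\dots+d_j$. When $k,\ell,\theta_1,\sigma_1$ are bounded and $m\asymp n$, the error vanishes as soon as $g\gg(\ln n)/n$. The theorem therefore also applies to singular values at the edge of the bulk.

*Proof idea.* We write $I$ as an average of Dunkl kernels, which solve a first-order system describing $k$ particles hopping on $n$ sites. An $\ell^2$ estimate of this system, a device due to de Jeu [12], gives the left inequality. Pinning particle $a$ at site $a$ gives the right one. Appendix B contains the proof.

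### B. From shrinkage to the mean-square error

Assume $K:=\max(k,r)=o(n)$. The nonzero SNRs may depend on $n$, but lie in a fixed compact subset of $(0,\infty)$. The nonzero $\lambda_a^*$ stay a fixed distance from the threshold $1/\bar h$, and $r_0$ is the number of them above it. We write $q_a,M_a,Q_a$ for (3) at $(\lambda_a,\lambda_a^*)$.

Call an index $a$ *glassy* if $a>r_0$ and $\lambda_a>\alpha\bar h$. At such an index the statistician fits a component although the data have no corresponding outlier. We use two conditions, each required for every $\varepsilon\in(0,1]$, with $w=\lceil\varepsilon K\rceil$.

**(T)** There is $C_\varepsilon$ such that $\lambda_j-\lambda_{j+w}\le C_\varepsilon(\lambda^*_j-\lambda^*_{j+w})$ for all $j\le r_0$.

**(E)** $G<\infty$ and, uniformly in $j\le K$,
$$\frac1n\sum_{i\ge j+w}\frac1{\gamma_j-\gamma_i}\to G,\qquad \frac{n(\gamma_j-\gamma_{j+w})}{K+\ln n}\to\infty .$$

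Condition (T) says that the statistician does not split ties between detectable components. It holds for fixed ranks and fixed distinct true SNRs, for matched SNRs, and whenever $\lambda^*_j-\lambda^*_{j+1}\ge c/K$ for $j\le r_0$. Examples of (E) are given in Section III.

**Theorem 2 (MSE for mismatched sublinear ranks).** *The following hold with errors that are $o(K)$ in $L^1$.*

*(i) Without assuming (T) or (E),*
$$\langle\hat X,X\rangle=\sum_a\sqrt{\lambda_a\lambda_a^*}\,M_a+o(K),\qquad \|\hat X\|_F^2\le\sum_a\lambda_aQ_a+o(K).$$

*(ii) Assume (T), and also (E) if some index is glassy. Then*
$$\Big\|\hat X-\sum_{a\le k}\sqrt{\lambda_a}\,q_a\,\hat u_a\hat v_a^{\mathsf T}\Big\|_F^2=o(K),$$
*and*
$$\mathbb E\|\hat X-X\|_F^2=\sum_{a\le K}\Big(\lambda_a^*-2\sqrt{\lambda_a\lambda_a^*}\,M_a+\lambda_aQ_a\Big)+o(K).\tag{5}$$

The problem thus splits into rank-one problems, with true and assumed SNRs paired in decreasing order. This pairing was found in [8] for symmetric Gaussian noise at fixed rank. By (i), the right side of (5) is always an upper bound. By (ii), the Bayes estimator is asymptotically a spectral estimator, which explains the agreement of their overlaps observed in [1]. The proof is in Appendix C.

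### C. The rank-one conjectures

Let $k=r=1$, and fix $\lambda,\lambda_*>0$. Put $\theta=\sqrt{\lambda/\alpha}$ and $T(z)=(1+z)(1+\alpha z)$ for $z\ge-1$. With $z=T^{-1}(\theta^2y^2)$, define
$$\varphi(y)=z-\frac12\ln(1+z)-\frac1{2\alpha}\ln(1+\alpha z)-\frac12\int\ln\Big(1-\frac{t^2}{y^2}\Big)\mu(dt).$$

**Proposition 1 (Log-partition function).** *Almost surely and in mean, $n^{-1}\ln I\to\min_{y\ge\nu(\sqrt{\lambda_*})}\varphi(y)$. This is the formula of [1, Conjecture 1].*

For pure Gaussian noise, this is the bipartite spherical free energy studied in [13]. We turn to the error of [1], which in our notation is
$$\mathrm{MSE}_n=\tfrac12\,\mathbb E\big\|X/\sqrt{\lambda_*}-\hat X/\sqrt\lambda\big\|_F^2 .$$

**Theorem 3 (Exact range of the conjectured MSE).** *Let $\lambda_*\ne1/\bar h$.*

*(i) Outside the glassy phase $\{\lambda_*<1/\bar h,\ \lambda>\alpha\bar h\}$, we have $\mathrm{MSE}_n\to\frac12(1-2M+Q)$.*

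*(ii) In the glassy phase, $M=0$ and $\limsup\mathrm{MSE}_n\le\frac12(1+Q)$. Moreover, $\mathrm{MSE}_n\to\frac12(1+Q)$ if and only if*
$$\frac1n\sum_{i\ge2}\frac1{\gamma_1-\gamma_i}\to G\qquad(\text{with }1/0=\infty).\tag{6}$$

Both results are proved in Appendix D. In the symmetric spherical spin glass, the sum in (6) appears in the overlap fluctuations studied in [14]; see also [15] for overlaps with general spectra.

The derivation in [1] does not see (6). It adds Gaussian noise of variance proportional to $\epsilon$, and exchanges the limit $n\to\infty$ with the derivative at $\epsilon=0$. In the glassy phase, that exchange is not valid in general.

## III. Examples

**Quantile spectra.** Condition (E) holds if, for some $\vartheta\in(0,1)$,
$$\gamma_j-\gamma_i\ge c_\varepsilon(i/n)^\vartheta\qquad(j\le K,\ \ j+w\le i\le n/2).\tag{7}$$
Indeed, the indices $i\le\delta n$ contribute $O(\delta^{1-\vartheta})$ to the normalized sum, the other terms are handled by weak convergence, and $n(K/n)^\vartheta\gg K+\ln n$.

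Suppose that $\mu$ has density of order $(\bar\gamma-t)^a$ near $\bar\gamma$, with $a>0$, and that the $\gamma_i$ are its quantiles. Near the edge, $\bar\gamma-\gamma_i\asymp(i/n)^{1/(1+a)}$ and
$$c_\varepsilon i/n\le(i-j)/n\le C(\gamma_j-\gamma_i)(\bar\gamma-\gamma_i)^a .$$
So (7) holds with $\vartheta=1/(1+a)$.

**Gaussian noise.** Here (E) holds in probability for every $K=o(n)$. We use two facts from [16, Theorem 3.5 and Proposition 6.3], valid for each $\tau>0$. With probability tending to one, all $\gamma_i$ with $i\le n/2$ are within $n^{-2/3+\tau}$ of their Marchenko–Pastur quantiles. Also,
$$\max_{i\le\sqrt n}\mathbb P\big(\gamma_i-\gamma_{i+1}\le n^{-2/3-\tau}i^{-1/3}\big)\to0 .$$

Take $\tau=1/100$. The first fact gives (7) for $i\ge n^{1/10}$. If $j+w<n^{1/10}$, then $K\le n^{1/10}/\varepsilon$, and $[j,j+w)$ contains one of the first $1+1/\varepsilon$ multiples of $w$. The second fact then gives $\gamma_j-\gamma_{j+w}\ge n^{-3/4}$ for all such $j$. This gap is large enough for (E), and the terms $i<n^{1/10}$ contribute at most $n^{1/10-1/4}$ to the normalized sum.

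**A counterexample.** Take a matrix with i.i.d. $\mathcal N(0,1/m)$ entries and lower its first singular value to the second. The resulting noise is rotationally invariant, has no outliers, and has the same $\mu$, with $\bar h=1/\sqrt\alpha$. It satisfies the hypotheses of [1], but violates (6) along every subsequence. Hence
$$\limsup\mathrm{MSE}_n<\tfrac12(1+Q)\qquad\text{for }\lambda_*<\sqrt\alpha<\lambda,$$
while the unmodified noise gives the limit $\frac12(1+Q)$. So Conjecture 2 of [1] is false as stated, and no function of $(\alpha,\mu,\lambda,\lambda_*)$ can replace it.

## IV. Perspectives

We have excluded true SNRs at the threshold $1/\bar h$. For $K>1$, we have only shown (T) and (E) to be sufficient, and it would be useful to have an exact criterion there. We also expect an analogue of (6) to be needed in the glassy phase of the symmetric model [6], which we have not treated.

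## Appendix A. Perturbations of sublinear rank

By the interlacing $\gamma_{i+r}\le\sigma_i\le\gamma_{i-r}$, the singular law of $Y$ tends to $\mu$. Part (a) below is essentially known [3], and we recall its counting proof, which goes back to [17]. Part (b) is a form of eigenvalue sticking; compare [16].

**Lemma 1.** *(a) For bounded true SNRs and every fixed $B$, almost surely $\max_{i\le BK}|\sigma_i-\nu(s_i)|\to0$.*

*(b) In the setting of Theorem 2, assume (E) with $K+\ln n$ replaced by $K$. Put $g_j=\gamma_j-\gamma_{j+w}$. With probability tending to one, uniformly in $j\le K$,*
$$\sigma_{r_0+j}-\sigma_{r_0+j+w}\ge g_j/3,\qquad \frac1n\sum_{i\ge r_0+j+w}\frac1{\sigma_{r_0+j}-\sigma_i}\le G+o(1).$$

*Proof.* Let $\mathcal Z=\begin{pmatrix}0&Z\\Z^{\mathsf T}&0\end{pmatrix}$, let $\mathcal S$ be the same dilation of $\operatorname{diag}(s_a)_{a\le r}$, and let $W=\operatorname{diag}(U^*,V^*)$. The dilation of $Y$ is $\mathcal Z+W\mathcal SW^{\mathsf T}$.

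We use two standard bounds for deterministic symmetric $A$. If $\|A\|\le C$, concentration on spheres and a net of size $9^{2r}$ give
$$\mathbb P\big(\|W^{\mathsf T}AW-\mathbb EW^{\mathsf T}AW\|>\delta\big)\le C\,9^{2r}e^{-cn\delta^2}.\tag{8}$$
If $A\succeq0$, then outside an event of probability $C(e^{-t}+e^{-cn})$,
$$\|W^{\mathsf T}AW\|\le C\big(\operatorname{tr}A+(r+t)\|A\|\big)/n.\tag{9}$$
For (9), write each frame as $N(N^{\mathsf T}N)^{-1/2}$ with $N$ standard Gaussian. Then use $N^{\mathsf T}N\succeq n/4$, Chevet's inequality and Gaussian concentration.

(a) Fix $x>\bar\gamma$ and let $R=(x-\mathcal Z)^{-1}$, which is positive definite for large $n$. The number of $\sigma_i>x$ equals the number of eigenvalues above $1$ of $\Gamma^{1/2}\mathcal S\Gamma^{1/2}$, where $\Gamma=W^{\mathsf T}RW$. By (8), $\Gamma$ is almost surely within $o(1)$ of
$$\Gamma(x)=\operatorname{diag}\big(\alpha^{-1/2}p(x)\,\mathrm{Id}_r,\ \alpha^{1/2}(p+2b)(x)\,\mathrm{Id}_r\big).$$
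Those eigenvalues are therefore $\pm s_a\sqrt{D(x)}+o(1)$. Apply this on a finite grid of values of $x$, and use $\sigma_i\ge\gamma_{i+r}\to\bar\gamma$.

(b) *Upper bound.* Let $x_j=\gamma_j-g_j/2$. Let $H_j$ be the orthogonal complement of the top $j+w-1$ eigenvectors of $\mathcal Z$. Let $R_j\succeq0$ be the inverse of $x_j-\mathcal Z$ on $H_j$, extended by zero.

Split $R_j$ according to whether the eigenvalue of $\mathcal Z$ exceeds $\bar\gamma-\delta$, chosen not to be an atom of $\mu$. Since $x_j-\gamma_i\ge(\gamma_j-\gamma_i)/2$ for $i\ge j+w$, the part near the edge has trace at most
$$2n\Big(\int_{t>\bar\gamma-\delta}\frac{\mu(dt)}{\bar\gamma-t}+o(1)\Big),$$
and norm at most $2/g_j$. Apply (9) to it with $K\ll t\ll n\min_jg_j$, and apply (8) to the other part. A union bound over $j$, followed by $\delta\to0$, gives $\max_j\|W^{\mathsf T}R_jW-\Gamma(\bar\gamma)\|\to0$ in probability.

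For $a>r_0$ we have $\bar hs_a^2\le1-c$. Thus $\mathcal Z$ plus the dilation of these components is smaller than $x_j$ as a quadratic form on $H_j$. The dilation of the other components has $r_0$ positive eigenvalues. Hence $\sigma_{r_0+j+w}\le x_j$.

*Lower bound.* Use bases in which $Z$ is diagonal. Let $\varrho$ be the larger of the operator norms of the first $K$ rows of $U^*$ and of $V^*$. By (9), $\varrho^2=O_{\mathbb P}(K/n)$.

Let $Y'$ and $Z'$ be $Y$ and $Z$ with their first $K$ rows and columns set to zero. Then $\|Y'-Z'-X\|\le C\varrho$. By (a), $Y'$ has $r_0$ singular values above $\bar\gamma+c$. Compress $Y$, on each side, to the first $j$ coordinates and the top $r_0$ singular vectors of $Y'$. This gives the square matrix
$$\begin{pmatrix}\operatorname{diag}(\gamma_1,\dots,\gamma_j)+O(\varrho^2)&O(\varrho)\\O(\varrho)&\operatorname{diag}(\sigma_a(Y'))_{a\le r_0}\end{pmatrix}.$$
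Its quadratic form on unit vectors is at least $\gamma_j-C\varrho^2$. Therefore $\sigma_{r_0+j}\ge\gamma_j-o(g_j)$, and the gap estimate follows.

In the sum, the at most $r$ terms with $i<r+j+w$ contribute at most $3r/(ng_j)=o(1)$. For the others, interlacing gives $\sigma_{r_0+j}-\sigma_i\ge(1-o(1))(\gamma_j-\gamma_{i-r})$, and the hypothesis applies. ∎

## Appendix B. Proof of the shrinkage formula

### A. A first-order system

Consider the positive roots $\beta$ of type $B_n$. The *two-site* roots $e_i\pm e_l$, $i<l$, have multiplicity $\mathsf k_\beta=1/2$. The roots $e_i$ have multiplicity $\mathsf k_\beta=(m-n)/2$. Their reflections $x\mapsto x^\beta$ generate the group $\mathcal W$ of signed permutations. We use three published facts about the associated Dunkl kernel $E(x,y)$ on $\mathbb R^n\times\mathbb R^n$.

1. It is analytic and invariant under the simultaneous action of $\mathcal W$ on $x$ and $y$. Its derivative in $x$ along any $\xi$ satisfies [18, Propositions 2.31 and 2.33]
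$$\partial_\xi E(x,y)+\sum_\beta\mathsf k_\beta\frac{\langle\beta,\xi\rangle}{\langle\beta,x\rangle}\big(E(x,y)-E(x^\beta,y)\big)=\langle\xi,y\rangle E(x,y).$$
2. We have $E(x,y)=\int e^{\langle x,z\rangle}\pi_y(dz)$ for a probability measure $\pi_y$ on the convex hull of $\mathcal Wy$ [19].
3. The average of $E(x,\cdot)$ over $\mathcal Wy$ is $\mathbb E\exp\langle O_1\operatorname{diag}(y)O_2^{\mathsf T},\operatorname{diag}(x)\rangle$. Here the diagonal matrices are $n\times m$, and $O_1,O_2$ are independent Haar orthogonal matrices [20, Section 4].

A configuration $\omega$ places particles $a=1,\dots,k$ on distinct sites $i_a\le n$, with signs $\tau_a=\pm1$. The set $\Omega$ of configurations has size at most $(2n)^k$, and $\mathcal W$ acts transitively on it. Put
$$f_\omega(x)=E\Big(x,\ \kappa\sum_a\theta_a\tau_ae_{i_a}\Big)>0 .$$
Then $I(x)$ is the average of the $f_\omega(x)$. For $x_1>\dots>x_n>0$,
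$$\kappa^{-1}\partial_\xi f_\omega=\Big(\sum_a\theta_a\tau_a\xi_{i_a}\Big)f_\omega-\sum_\beta c_\beta(f_\omega-f_{\omega^\beta}),\qquad c_\beta=\frac{\mathsf k_\beta\langle\beta,\xi\rangle}{\kappa\langle\beta,x\rangle}.\tag{10}$$

Note that $c_{e_i}=b(x_i)\xi_i$. So the first term and the roots $e_i$ together act on the sign of particle $a$ by the matrix $\xi_{i_a}\mathsf B(\theta_a,b(x_{i_a}))$, where
$$\mathsf B(\theta,b)=\begin{pmatrix}\theta-b&b\\b&-\theta-b\end{pmatrix}.$$
The top eigenvalue of $\mathsf B(\theta,b(x))$ is $\psi(\theta,x)$.

We also need a crude comparison between configurations. Take $\xi=x$ in (10). By fact 2, $|\partial_xf_\omega|\le\kappa k\theta_1x_1f_\omega$, so
$$\sum_\beta\mathsf k_\beta f_{\omega^\beta}\le(2\kappa k\theta_1x_1+nm/2)f_\omega .$$
Any two configurations are joined by at most $2k$ two-site reflections. To see this, place the particles one at a time, passing through an empty site when only a sign must change. Hence, for $x_1\le\sigma_1$,
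$$|\ln f_\omega(x)-\ln I(x)|\le CkL\qquad\text{for all }\omega.\tag{11}$$

By continuity, it suffices to prove Theorem 1 when $\sigma_1>\dots>\sigma_n>0$. Put
$$\varepsilon^2=\frac{\ell+k+L}{\theta_1\kappa g},$$
so that $\mathcal E=C\varepsilon k\theta_1$. All three sums in (4) lie in $[0,k\theta_1]$, so we may assume $\varepsilon\le1/2$.

### B. The left inequality

Take $\xi_i=\mathbf 1(i\le j)$ and $x=\sigma+t\xi$, with $0\le t\le\varepsilon g$. Write (10) as $\kappa^{-1}\partial_\xi f=\mathcal Hf$. The matrix $\mathcal H$ is symmetric, and all $c_\beta\ge0$. Each pair $\{\omega,\omega^\beta\}$ contributes $-c_\beta(f_\omega-f_{\omega^\beta})^2$ to $\langle f,\mathcal Hf\rangle$.

Among the two-site contributions, keep only those with $\beta=e_i\pm e_l$, $i\le j$, $l\ge\ell$, and exactly one of the two sites occupied. Name the pair so that $i$ is occupied in $\omega$, and use
$$(f_\omega-f_{\omega^\beta})^2\ge(1-\varepsilon)f_\omega^2-\varepsilon^{-1}f_{\omega^\beta}^2 .$$
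For such $i$ and $l$,
$$c_{e_i-e_l}+c_{e_i+e_l}=\frac{x_i}{\kappa(x_i^2-\sigma_l^2)}\le\frac1{\kappa g}.$$
At most $k$ sites are occupied. So the two-site part of $\mathcal H$ is bounded above by the diagonal matrix with entries
$$-(1-\varepsilon)\sum_{a:\,i_a\le j}p_\ell(x_{i_a})+\frac{k^2}{\kappa g}+\frac{kj}{\varepsilon\kappa g}.$$
These entries depend only on the positions. For fixed positions, the rest of $\mathcal H$ is a sum of matrices $\mathsf B$ acting on different signs. Thus
$$\lambda_{\max}(\mathcal H)\le\max_\omega\sum_{a:\,i_a\le j}\big[\psi(\theta_a,x_{i_a})-(1-\varepsilon)p_\ell(x_{i_a})\big]+C\varepsilon k\theta_1 .$$

For $i\le j$, we have $p_\ell(x_i)\ge p_\ell(\sigma_i)/(1+\varepsilon)$. Since $0\le x\partial_x\psi\le\theta$ and $g\le\sigma_i$, we also have $\psi(\theta,x_i)\le\psi(\theta,\sigma_i)+\varepsilon\theta$. Each bracket is therefore at most $H(\theta_a,\sigma_{i_a})+3\varepsilon\theta_1$, where $H=(\psi-p_\ell)_+$.

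The function $H\ge0$ is nondecreasing in both variables. Its derivative
$$\partial_\theta H=\theta\,(\theta^2+b(x)^2)^{-1/2}\,\mathbf 1(H>0)$$
is nondecreasing in $x$. By rearrangement, the sum is largest when particle $a$ sits at site $a$. Hence $\lambda_{\max}(\mathcal H)\le\sum_{a\le j}\hat\eta_a+C\varepsilon k\theta_1$.

Now integrate $\partial_\xi\ln\|f\|_2\le\kappa\lambda_{\max}(\mathcal H)$, and use $\|f\|_2\le\|f\|_1\le|\Omega|^{1/2}\|f\|_2$. By convexity of $\ln I$,
$$\kappa\varepsilon g\sum_{i\le j}d_i\le\ln\frac{I(\sigma+\varepsilon g\xi)}{I(\sigma)}\le\kappa\varepsilon g\Big(\sum_{a\le j}\hat\eta_a+C\varepsilon k\theta_1\Big)+\frac k2\ln(2n).$$
Since $kL/(\kappa\varepsilon g)\le\varepsilon k\theta_1$, this proves the left inequality.

### C. The right inequality

Take $\xi_i=\min\{1,(\sigma_i-\sigma_\ell)_+/g\}$ and $x=\sigma-t\xi$, with $0\le t\le\varepsilon g$. Every positive root satisfies $0\le\langle\beta,\xi\rangle\le\langle\beta,\sigma\rangle/g$. Hence $\langle\beta,x\rangle\ge(1-\varepsilon)\langle\beta,\sigma\rangle$, and $0\le c_\beta\le1/(\kappa g)$ for two-site roots.

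The $\hat\eta_a$ are nonincreasing. Let $j_0\le\min(j,k)$ be the number of positive ones. For $a\le j_0$, let $\chi_a=(\chi_a(+),\chi_a(-))=(1,\rho_a)$ be the top eigenvector of $\mathsf B(\theta_a,b(\sigma_a))$. It satisfies $0\le\rho_a\le1$ and $b(\sigma_a)(1-\rho_a)=\theta_a-\psi(\theta_a,\sigma_a)\le\theta_a$. Since $0\le b(x_a)-b(\sigma_a)\le2\varepsilon b(\sigma_a)$, we get, entrywise,
$$\mathsf B(\theta_a,b(x_a))\chi_a\ge\big(\psi(\theta_a,\sigma_a)-2\varepsilon\theta_a\big)\chi_a.\tag{12}$$

For $\tau\in\{\pm1\}^{j_0}$, let $\omega(\tau)$ put each particle $a\le j_0$ at site $a$ with sign $\tau_a$. It puts the other particles at fixed sites $\ge\ell$, with sign $+$. Define
$$u(x)=\sum_\tau f_{\omega(\tau)}(x)\prod_{a\le j_0}\chi_a(\tau_a).$$

In (10), the reflections that fix $\omega(\tau)$ contribute nothing. For the other two-site roots, drop the nonnegative terms $c_\beta f_{\omega^\beta}$. Among them, the roots joining a site $a\le j_0$ to the sites $\ge\ell$ have total coefficient at most
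$$p_\ell(\sigma_a)/(1-\varepsilon)\le p_\ell(\sigma_a)+2\varepsilon\theta_a,$$
because $p_\ell(\sigma_a)<\theta_a$. Each remaining one with $c_\beta>0$ joins an occupied site to another site $<\ell$, and there are at most $2k\ell$ of these. With (12), we obtain
$$\kappa^{-1}\partial_\xi\ln u\ge\sum_{a\le j}\hat\eta_a-4\varepsilon k\theta_1-\frac{2k\ell}{\kappa g}.$$

By (11), $|\ln u-\ln I|\le CkL$ along the path. Integration and convexity give
$$\kappa\varepsilon g\sum_i\xi_id_i\ge\ln\frac{I(\sigma)}{I(\sigma-\varepsilon g\xi)}\ge\kappa\varepsilon g\Big(\sum_{a\le j}\hat\eta_a-C\varepsilon k\theta_1\Big)-CkL .$$
Finally, $\sum_i\xi_id_i\le\sum_{i<\ell}d_i$. This completes the proof of Theorem 1. ∎

## Appendix C. Proof of the mean-square error formula

Put $\eta_a=\eta(\theta_a,\nu(s_a))$, which is nonincreasing and vanishes for $a>k$. Put $\Delta_j=\sum_{i\le j}(\eta_i-d_i)$. We prove the estimates in probability. They then hold in $L^1$, since all quantities in Theorem 2 are bounded by $CK$.

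**Step 1: a lower bound on $\Delta_j$.** Fix $B$ and let $j\le BK$. Raising $\sigma_1,\dots,\sigma_j$ by $\delta>0$ can only increase $\sum_{i\le j}d_i$, by convexity. Apply Theorem 1 to the raised spectrum with $\ell=j+1$. Then $g\ge\delta$ and $\mathcal E=o(K)$.

The summands $x/(x^2-\sigma_i^2)$ in $p_\ell(\sigma_a+\delta)$ are at most $1/\delta$. So weak convergence and Lemma 1(a) give $p_\ell(\sigma_a+\delta)=p(\nu(s_a)+\delta)+o(1)$, uniformly. Letting $\delta\to0$,
$$\min_{j\le BK}\Delta_j\ge-o(K).\tag{13}$$

**Step 2: an upper bound at gaps.** Fix $\varepsilon,\delta>0$. Call $j$ *good* in either of these cases:

- $j\le r_0$ and $\lambda_j^*-\lambda^*_{j+w}\ge\delta$;
- $r_0<j\le k$ and (E) holds.

Apply Theorem 1 with $\ell=j+w$. In the first case $g$ is bounded below by Lemma 1(a), and $\hat\eta_a=\eta_a+o(1)$ as in Step 1.

In the second case $ng\gg K+\ln n$ by Lemma 1(b). For $a\le r_0$, the gap $\sigma_a-\sigma_\ell$ is bounded below, so again $\hat\eta_a=\eta_a+o(1)$. For $r_0<a\le j$, Lemma 1(b) and the identity $2x/(x^2-t^2)=(x-t)^{-1}+(x+t)^{-1}$ give
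$$p_\ell(\sigma_a)\le p_\ell(\sigma_j)\le p(\bar\gamma)+o(1),$$
so $\hat\eta_a\ge\eta_a-o(1)$.

In both cases $\mathcal E=o(K)$. Since $w-1\le\varepsilon K$, we have, uniformly over good $j$,
$$\Delta_j\le\theta_1\varepsilon K+o(K).\tag{14}$$

**Step 3: weighted sums.** Let $\zeta_a$ be bounded, nonincreasing, and zero for $a>K$. Suppose that for all $\varepsilon,\tau>0$ there is $\delta>0$ such that, for large $n$, every $j$ with $\zeta_j-\zeta_{j+w}>\tau$ is good. We claim that
$$\sum_a\zeta_a(\eta_a-d_a)=\sum_{j\le K}(\zeta_j-\zeta_{j+1})\Delta_j=o(K).\tag{15}$$

The lower bound follows from (13). For the upper bound, cover the indices $j\le K$ that are not good by at most $1+1/\varepsilon$ intervals $[j,j+w)$, each starting at such an index. Their total weight is at most $\tau(1+1/\varepsilon)$, and always $\Delta_j\le\theta_1K$. Use (14) for the good indices. Letting $\tau\to0$ and then $\varepsilon\to0$ proves (15).

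**Step 4: the correlation with the signal.** Let $y_i=\langle\hat u_i,X\hat v_i\rangle$, so that $\langle\hat X,X\rangle=\sqrt\alpha\sum_id_iy_i$. We have $\sum_i|y_i|\le\sum_as_a\le CK$, and $d_i\le k\theta_1/i$ by (2). So the terms $i>BK$ contribute at most $CK/B$.

By von Neumann's trace inequality, for every $t$,
$$(t-1)\sum_{i\le BK}d_iy_i\le\sum_{i\le BK}d_i\big(\sigma_i(Z+tX)-\sigma_i\big).$$
Apply Lemma 1(a) at $t=1$ and $t=1\pm\tau$. Letting $\tau\to0$ and $B\to\infty$ gives
$$\sum_id_iy_i=\sum_ad_a\zeta_a+o(K),\qquad \zeta_a=s_a\nu'(s_a)\,\mathbf 1(a\le r_0).$$

The function $\nu$ is nondecreasing. It is convex, being a limit of the convex functions $s\mapsto\sigma_1(Z+su_1^*v_1^{*\mathsf T})$. Hence $\zeta_a$ is nonincreasing. Moreover $\nu$ is smooth above the threshold, and the true SNRs avoid the threshold. So $\zeta_j-\zeta_{j+w}>\tau$ forces the first case of Step 2, for a suitable $\delta$. By (15), we may replace $d_a$ by $\eta_a$. As $\sqrt\alpha\,\eta_a=\sqrt{\lambda_a}\,q_a$, this is the first claim of (i).

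**Step 5: the norm.** Summation by parts and (13) give $\sum_{i\le BK}d_i(\eta_i-d_i)\ge-o(K)$. Also $\sum_{i>BK}d_i^2\le CK/B$. Thus the vectors $d=(d_i)$ and $\eta=(\eta_i)$ satisfy $\|d\|^2\le\langle d,\eta\rangle+o(K)$, and so
$$\|d-\eta\|^2\le\langle\eta,\eta-d\rangle+o(K)\le\|\eta\|^2-\|d\|^2+o(K).\tag{16}$$
This proves the second claim of (i).

For (ii), we check that $\zeta=\eta$ is allowed in Step 3. Suppose $\eta_j-\eta_{j+w}>\tau$. If $j\le r_0$, then uniform continuity and (T) bound $\lambda_j^*-\lambda_{j+w}^*$ below. If $j>r_0$, then $\eta_j>\tau$ makes $j$ glassy, so (E) holds. In both cases $j$ is good. Now (15) and (16) give $\|d-\eta\|^2=o(K)$. Together with (i), this gives (5). ∎

## Appendix D. Proofs at rank one

### A. Identification of the formulas

For $y\ge\bar\gamma$, let $z=T^{-1}(\theta^2y^2)$ and $z_0=T^{-1}(y^2D(y))$. Substitution in $\psi(\psi+2b)=\theta^2$ and $p(p+2b)=D$ shows that
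$$\psi(\theta,y)=\sqrt\alpha\,(1+z)/y,\qquad p(y)=\sqrt\alpha\,(1+z_0)/y.\tag{17}$$
At $y=\nu(s)$, we get $q=\sqrt\alpha\,(z-z_0)_+/\sqrt{T(z)}$. Expanding the quadratic $T$ at $z_0$ gives, for $z>z_0$,
$$Q=1-\frac{T(z_0)+(z-z_0)T'(z_0)}{T(z)}.$$
Let $C_\mu(t)=T^{-1}\big(t\,D^{-1}(t)^2\big)$ be the rectangular R-transform. Above the threshold, $z_0=C_\mu(s^{-2})$ and $\nu(s)^2=s^2T(z_0)$. Hence
$$\nu'(s)=\frac{T(z_0)-s^{-2}C_\mu'(s^{-2})T'(z_0)}{\sqrt{T(z_0)}}.$$
These identities turn (3) into the expressions for $Q$ and $M$ in [1].

### B. Proof of Proposition 1

Differentiation and (17) give $\varphi'(y)=(z-z_0)/y=(\psi-p)/\sqrt\alpha$, which is increasing. So $f(x)=\min_{y\ge x}\varphi(y)$ has derivative $\eta(\theta,x)/\sqrt\alpha$. Let $f_0$ be the same function for $\mu=\delta_0$. Then $f_0(0+)=0$, the minimum being at $z=0$. Also $f(R)-f_0(R)\to0$ as $R\to\infty$.

Put $F(x)=n^{-1}\ln I(x,\sigma_2,\dots,\sigma_n)$ and $F_0(x)=n^{-1}\ln I(x,0,\dots,0)$. By Lemma 1(a), $\sigma_1\to\bar\nu:=\nu(\sqrt{\lambda_*})$ almost surely. Theorem 1 with $j=1$ and $\ell=2$ gives $F'\to f'$ on $(\bar\nu,\infty)$ and $F_0'\to f_0'$ on $(0,\infty)$. These derivatives are bounded, so
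$$F(R)-F(\sigma_1)\to f(R)-f(\bar\nu),\qquad F_0(R)\to f_0(R).$$

Along the spectra $(R,t\sigma_2,\dots,t\sigma_n)$, $0\le t\le1$, Theorem 1 and (2) give, for large $R$,
$$\sum_{i\ge2}d_i\le\theta-d_1\le C/R+o(1).$$
Integrating in $t$ yields $|F(R)-F_0(R)|\le C/R+o(1)$. Letting $R\to\infty$ proves $F(\sigma_1)\to f(\bar\nu)$. Convergence in mean follows from $|F(\sigma_1)|\le C\theta$.

If $\theta^2>D(\bar\nu)$, the minimum is $\varphi(\bar\nu)$. By $T(z)=\theta^2\bar\nu^2$, this equals the function $g^{(\alpha)}_{\lambda,0}(\bar\nu^2)$ of [1]. Otherwise the minimizer solves $D(y)=\theta^2$, and $\theta\partial_\theta f=z=C_\mu(\theta^2)$. Since $f\to0$ as $\theta\to0$, the limit is then $\int_0^\theta C_\mu(t^2)\,dt/t$, as conjectured. ∎

### C. The posterior at the edge

Part (i) of Theorem 3 and the upper bound in (ii) follow from Theorem 2, since (T) is automatic here. From now on we are in the glassy phase, so $G<\infty$ and $\eta_1=\eta(\theta,\bar\gamma)>0$. By Theorem 2(i) and (16), $\mathrm{MSE}_n\to\frac12(1+Q)$ if and only if $d_1\to\eta_1$ in probability.

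**Lemma 2.** *Consider deterministic spectra $\sigma$ with limiting law $\mu$ and $\sigma_1\to\bar\gamma$. Then $d_1\to\eta_1$ if and only if*
$$\frac1n\sum_{i\ge2}\frac1{\sigma_1-\sigma_i}\to G.\tag{18}$$

*Proof.* Let $j_\delta=\#\{i:\sigma_i>\bar\gamma-\delta\}$. As $G<\infty$, we have $\limsup_nj_\delta/n=o(\delta)$. Apply Theorem 1 with $(j,\ell)=(1,j_\delta+1)$ and with $(j,\ell)=(j_\delta,j_{2\delta}+1)$. In both cases $g\ge\delta-o(1)$. So $\mathcal E\to0$ and $p_\ell(\sigma_1)\to p(\bar\gamma)$ when $n\to\infty$ and then $\delta\to0$. Hence
$$\lim_{\delta\to0}\limsup_n\Big|\sum_{i\le j_\delta}d_i-\eta_1\Big|=0.\tag{19}$$
By weak convergence, (18) is equivalent to
$$\lim_{\delta\to0}\limsup_n\sum_{2\le i\le j_\delta}\frac1{n(\sigma_1-\sigma_i)}=0.\tag{20}$$

To see how the mass in (19) is shared, we use occupation numbers, as for a Bose gas. Expanding the exponential and using the moments of the two spheres gives
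$$I=\sum_{N_1,\dots,N_n\ge0}\frac{(\kappa\theta/2)^{2|N|}}{(n/2)_{|N|}\,(m/2)_{|N|}}\prod_ia_{N_i}\sigma_i^{2N_i},\qquad a_l=\frac{(1/2)_l}{l!}\asymp(1+l)^{-1/2}.$$
Here $|N|=\sum_iN_i$, and $(x)_l$ is the rising factorial. Normalize these terms to a probability law. Differentiating in $\sigma$ gives
$$\kappa\sigma_id_i=2\,\mathbb EN_i,\qquad 4\,\mathbb EN_1^2=I^{-1}(\sigma_1\partial_{\sigma_1})^2I\le Cn^2 .$$

Let $2\le i\le j_\delta$, with $\delta$ so small that $\rho=\sigma_i^2/\sigma_1^2\ge1/4$. Condition on $P=N_1+N_i$ and on all the other numbers. Then $N_i=l$ has weight $a_la_{P-l}\rho^l$. For $P\ge1$, $\tau=\min\{P,(1-\rho)^{-1}\}$ and $e\in\{0,1\}$,
$$\sum_{l=0}^Pl^ea_la_{P-l}\rho^l\asymp P^{-1/2}\tau^{e+1/2}.$$
Indeed, the terms $l\le\tau$ give the lower bound. The terms $l\le P/2$ obey the upper bound, because $a_{P-l}\le CP^{-1/2}$. The others sum to at most $CP^e\rho^{P/2}$, and $\rho^{P/2}\le C(\tau/P)^{3/2}$.

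The conditional mean of $N_i$ is thus of order $\tau$. In particular $d_i\le C/(n(\sigma_1-\sigma_i))$, so (19) and (20) imply $d_1\to\eta_1$.

Conversely, let $d_1\to\eta_1>0$. By the Paley–Zygmund inequality, $N_1\ge cn$ with probability at least $c$. Therefore
$$d_i\ge c\min\Big\{1,\frac1{n(\sigma_1-\sigma_i)}\Big\}\qquad(2\le i\le j_\delta),$$
with $c$ independent of $\delta$. By (19), the sum of these minima vanishes in the iterated limit. Once that sum is below $1$, each minimum is its second argument, and (20) follows. ∎

### D. From the data to the noise

By passing to almost surely convergent subsequences, Lemma 2 also holds for convergence in probability. It remains to show that (18) holds in probability if and only if (6) holds. By Fatou's lemma, both normalized sums have lower limit at least $G$, even after their first term is removed.

Assume (6). By the last remark, $n(\gamma_1-\gamma_2)\to\infty$. Lemma 1(b) with $K=w=1$ and $r_0=0$ then gives (18).

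Conversely, assume (18) in probability. For a small fixed $\varepsilon_0>0$, define $x_n>\gamma_1$ by
$$\frac1n\sum_{i\ge1}\frac1{x_n-\gamma_i}=G+\varepsilon_0.\tag{21}$$
Then $x_n\to\bar\gamma$. Split $R=(x_n-\mathcal Z)^{-1}$ at $\bar\gamma-\delta$, as in Appendix A.

By (8), the far part contributes at most $\Gamma(\bar\gamma)+o_{\mathbb P}(1)$ to $W^{\mathsf T}RW$. The near part contributes a positive semidefinite matrix whose expected trace is at most $2\varepsilon_0$, for small $\delta$ and large $n$. Since $\bar h\lambda_*<1$, we have $\mathcal S\prec\Gamma(\bar\gamma)^{-1}$. So for small enough $\varepsilon_0$, Markov's inequality gives $\mathcal S\prec(W^{\mathsf T}RW)^{-1}$, and hence $\sigma_1\le x_n$, with probability at least $3/4$.

Next, compress $Y$ to the top two singular directions of $Z$. The compression of $X$ has norm $O_{\mathbb P}(1/n)$. So $\sigma_2\ge\gamma_2-C/n$ with probability at least $3/4$.

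We can therefore choose, for each large $n$, a realization with both properties, in such a way that (18) holds along the chosen sequence. Using $\sigma_i\ge\gamma_{i+1}$, we find
$$\frac1n\sum_{i\ge3}\frac1{x_n-\gamma_i}\le G+o(1),\qquad n(x_n-\gamma_2)\ge n(\sigma_1-\sigma_2)-C\to\infty .$$
So the terms $i\ge2$ contribute at most $G+o(1)$ to (21). The term $i=1$ must supply the rest, which forces $x_n-\gamma_1=O(1/n)=o(x_n-\gamma_2)$.

It follows that $\gamma_1-\gamma_i=(1-o(1))(x_n-\gamma_i)$ uniformly in $i\ge2$. The left side of (6) is then at most $G+o(1)$, and Fatou's lemma gives the matching lower bound. This completes the proof of Theorem 3. ∎
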